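\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage{indentfirst}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tos}{\rightrightarrows}
\DeclareMathOperator{\co}{co}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]

\title{Finite intersection property and existence of quasi-equilibria without Kakutani's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Cotrina and Svensson on quasi-equilibrium problems whose bifunction has the star finite intersection property. The classical Knaster--Kuratowski--Mazurkiewicz lemma is applied to an explicit family of closed sets, and no other result is quoted. The argument needs no solution map, set-valued fixed point theorem or selection theorem. It also covers properly quasi-monotone bifunctions with non-convex sublevel sets.

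\bigskip

\noindent{\bf Keywords:} Quasi-equilibrium problem, Finite intersection property, KKM lemma, Proper quasi-monotonicity

\bigskip

\noindent{\bf MSC (2010):} 47J20, 49J35, 47H10
\end{abstract}

\section{Introduction}

Let $C$ be a non-empty subset of a real locally convex space $X$, let $f:X\times X\to\R$ be a bifunction and let $K:C\tos C$ be a set-valued map. In the \emph{quasi-equilibrium problem} one looks for
\begin{align}\label{QEP}
x\in K(x)\mbox{ with }f(x,y)\geq0\mbox{ for every }y\in K(x),\tag{QEP}
\end{align}
and in its \emph{Minty} counterpart for
\begin{align}\label{MQEP}
x\in K(x)\mbox{ with }f(y,x)\leq0\mbox{ for every }y\in K(x).\tag{MQEP}
\end{align}
When $K$ is constant, \eqref{QEP} is the equilibrium problem of Blum and Oettli \cite{BO}.

Aussel, Cotrina and Iusem \cite{ACI} obtained solutions of \eqref{QEP} in $\R^n$ under proper quasi-monotonicity. Later, Cotrina and Svensson introduced the star finite intersection property, and their main result \cite[Theorem 5.1]{CS} solves \eqref{QEP} under that hypothesis. Their proof studies the solution map
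\begin{align}\label{S}
S(x):=\{y\in K(x):~f(w,y)\leq0\mbox{ for every }w\in K(x)\}.
\end{align}
It shows that the values of $S$ are non-empty, compact and convex, that $S$ is closed, and hence that $S$ is upper semicontinuous. It then calls on Kakutani's fixed point theorem for locally convex spaces. Cotrina and Z\'u\~niga \cite{CZ} had used the same scheme, in a more compact form, for a related result. A different route, through Michael's selection theorem, is available in $\R^n$ (see \cite[Theorem 3.1]{CHS}).

The purpose of this note is to prove the theorem of Cotrina and Svensson without either the study of $S$ or Kakutani's theorem. We write down a family of closed sets whose common points satisfy the inequalities in \eqref{MQEP} exactly and the condition $x\in K(x)$ approximately. The Knaster--Kuratowski--Mazurkiewicz (KKM) lemma provides such a point, and compactness removes the error.

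The ingredients are not new. That the finite intersection property implies the KKM condition for convex sets was observed by John \cite{John} (see also Lassonde \cite[Theorem 1]{Lassonde}). Enlarging the constraints by a neighborhood of the origin is the approximation method for abstract economies of Ionescu Tulcea \cite{Tulcea} and of Tan and Yuan \cite{TY}. Merging constraints and preferences into one map goes back to Borglin and Keiding \cite{BK}. This device appears in KKM form in Luc \cite{Luc}, and it is applied to \eqref{MQEP} in \cite{CHS}. Our contribution is to combine these ideas into a proof that is complete in about a page, starting from the KKM lemma for a simplex.

Section \ref{preliminaries} fixes the terminology and states the KKM lemma. Section \ref{FIP} contains John's observation, with its proof. The theorem is proved in Section \ref{main}, where we also record what else the argument gives.

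\section{Preliminaries and notations}\label{preliminaries}

Throughout, $X$ is a real locally convex space, not necessarily Hausdorff, and $C\subset X$ is non-empty, compact and convex. Local convexity is not repeated in the statement of \cite[Theorem 5.1]{CS}, but it belongs to the setting of that result: it is a hypothesis of the fixed point theorem \cite[Theorem 2.1]{CS} from which the result is deduced. Subsets of $C$ and of $C\times C$ are called open or closed with respect to the relative topology, in which closures are also taken. We write $\co(A)$ for the convex hull of $A$.

A map $K:C\tos C$ is \emph{closed} if its graph is closed. It is \emph{lower semicontinuous (lsc)} if $\{x\in C:~K(x)\cap W\neq\emptyset\}$ is open for every open set $W$.

To a bifunction $f:X\times X\to\R$ we attach the sets
\[
F_w:=\{x\in C:~f(w,x)\leq0\},\qquad w\in C.
\]
In terms of these sets, the definitions used in \cite{CS} read as follows. On $C$, the bifunction $f$
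\begin{itemize}
\item has the \emph{star finite intersection property} (fip$^*$) if $\co(A)\cap\bigcap_{a\in A}F_a\neq\emptyset$ for every finite non-empty $A\subset C$;
\item is \emph{properly quasi-monotone} if $\co(A)\subset\bigcup_{a\in A}F_a$ for every finite non-empty $A\subset C$;
\item has the \emph{upper sign property} if, for all $x,y\in C$ and with $x_t:=tx+(1-t)y$,
\[
\bigl(f(x_t,x)\leq0\mbox{ for every }t\in\,]0,1[\,\bigr)~\Rightarrow~f(x,y)\geq0.
\]
\end{itemize}

Our only tool is the KKM lemma \cite{KKM}, as formulated by Fan \cite{Fan}.

\begin{theorem}[KKM]\label{KKM}
Let $\{G_w\}_{w\in C}$ be closed subsets of $C$ such that $\co(A)\subset\bigcup_{a\in A}G_a$ for every finite non-empty $A\subset C$. Then $\bigcap_{w\in C}G_w\neq\emptyset$.
\end{theorem}

This is immediate from the original lemma for a simplex. Given $a_1,\dots,a_n\in C$, apply that lemma to the preimages of the sets $G_{a_i}$ under the map $\lambda\mapsto\sum_i\lambda_ia_i$ on the standard simplex. It gives $\bigcap_iG_{a_i}\neq\emptyset$, and the conclusion follows because $C$ is compact.

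\section{The finite intersection property}\label{FIP}

The fip$^*$ and the convexity of the sets $F_w$ will be used only through the next lemma. The argument is John's \cite{John}, as presented in \cite{Lassonde}, and it involves no topology.

\begin{lemma}\label{john}
If $f$ has the fip$^*$ on $C$ and every $F_w$ is convex, then $f$ is properly quasi-monotone on $C$.
\end{lemma}
\begin{proof}
We prove $\co(A)\subset\bigcup_{a\in A}F_a$ by induction on the size of $A$. Let $x\in\co(A)$ and choose $z\in\co(A)\cap\bigcap_{a\in A}F_a$. If $x=z$, as happens when $A$ is a singleton, we are done. Otherwise, write $x=\sum_a\lambda_aa$ and $z=\sum_a\mu_aa$ as convex combinations. The numbers $\lambda_a+s(\lambda_a-\mu_a)$ add up to $1$, and at least one of them is strictly decreasing in $s$. At the largest $s\geq0$ for which they are all non-negative, one of them vanishes. Then $u:=x+s(x-z)$ lies in the convex hull of a proper subset of $A$, so by induction $u\in F_a$ for some $a\in A$. The convex set $F_a$ also contains $z$, hence it contains $x=(u+sz)/(1+s)$.
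\end{proof}

\section{Quasi-equilibrium problems}\label{main}

We can now prove the theorem of Cotrina and Svensson.

\begin{theorem}[Theorem 5.1 in \cite{CS}]\label{main-theorem}
Let $C$ be a non-empty, compact and convex subset of a locally convex space $X$. Suppose that $K:C\tos C$ and $f:X\times X\to\R$ satisfy:
\begin{enumerate}
\item $K$ is closed and lsc, and its values are non-empty and convex,
\item $f$ has the fip$^*$ and the upper sign property on $C$,
\item $M:=\{(w,x)\in C\times C:~f(w,x)\leq0\}$ is closed,
\item $F_w$ is convex for every $w\in C$.
\end{enumerate}
Then \eqref{QEP} has a solution.
\end{theorem}
\begin{proof}
Let $V$ range over the open convex neighborhoods of $0$ in $X$, and put
\[
D:=\{x\in C:~f(w,x)\leq0\mbox{ for every }w\in K(x)\},\qquad
E_V:=\overline{\{x\in C:~x\in K(x)+V\}}.
\]

We first show that $D\cap E_V\neq\emptyset$ for each $V$. For $w\in C$, define
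\begin{align}\label{G}
G_w:=\{x\in C:~w\notin K(x)+V\}\cup(F_w\cap E_V).
\end{align}
The first set in this union is closed, because $K$ is lsc and $w\notin K(x)+V$ means that $K(x)$ misses the open set $w-V$. The second is closed by assumption 3. Let $A\subset C$ be finite and let $x\in\co(A)$. If some $a\in A$ lies outside $K(x)+V$, then $x\in G_a$. If not, the convex set $K(x)+V$ contains $A$, hence also $x$, and so $x\in E_V$. By Lemma \ref{john}, $x\in F_a$ for some $a\in A$, and again $x\in G_a$. Theorem \ref{KKM} therefore gives a point $x\in\bigcap_{w\in C}G_w$. Every $w\in K(x)$ lies in $K(x)+V$, so \eqref{G} forces $x\in F_w\cap E_V$. As $K(x)\neq\emptyset$, we obtain $x\in D\cap E_V$.

Next, $D$ is closed. Indeed, if $x\in C\setminus D$, then $(w,x)\notin M$ for some $w\in K(x)$. Take an open neighborhood $W\times U$ of $(w,x)$ that misses $M$. The set $\{x'\in U:~K(x')\cap W\neq\emptyset\}$ is then an open neighborhood of $x$ that misses $D$.

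The non-empty closed sets $D\cap E_V$ shrink with $V$, so by compactness they have a common point $x_0$. For each $V$, since $x_0\in E_V$, there are $x\in C\cap(x_0+V)$ and $y\in K(x)$ with $x-y\in V$. Thus the graph of $K$ meets every set $(x_0+V)\times(x_0+V-V)$. By local convexity these sets form a neighborhood base at $(x_0,x_0)$. As $K$ is closed, $x_0\in K(x_0)$, and since $x_0\in D$, it solves \eqref{MQEP}.

Finally, let $y\in K(x_0)$. The segment joining $x_0$ and $y$ lies in $K(x_0)$, so $f(tx_0+(1-t)y,x_0)\leq0$ for every $t\in\,]0,1[$. The upper sign property yields $f(x_0,y)\geq0$.
\end{proof}

The proof uses less than the theorem assumes. We record what it gives, without claiming priority for a statement of the type studied in \cite{TY,CHS}.

\begin{corollary}\label{general}
Let $K$ satisfy assumption 1 of Theorem \ref{main-theorem} and let $f$ be properly quasi-monotone on $C$. Suppose that $D$ and all the sets $F_w$ are closed, as is the case when $M$ is closed. Then \eqref{MQEP} has a solution. If $f$ has the upper sign property on $C$, this point also solves \eqref{QEP}.
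\end{corollary}
\begin{proof}
In the proof above, the fip$^*$ and assumption 4 served only to obtain proper quasi-monotonicity. Assumption 3 served only to show that $D$ and the sets $F_w$ are closed. The upper sign property was used only in the last paragraph.
\end{proof}

In this generality Kakutani's theorem cannot be applied to the map \eqref{S}, as the next example shows.

\begin{example}
Take $X=\R$, $C=[-1,1]$, $K(x)=C$ for all $x$, and $f(x,y)=x^2y^2(y-x)$. The bifunction is continuous. It is properly quasi-monotone because $f(\max A,x)\leq0$ for $x\in\co(A)$. It has the upper sign property: if $f(x,y)<0$, then $x\neq0$ and $y<x$, so $f(x_t,x)>0$ for each $t\in\,]0,1[$ with $x_t\neq0$. Hence Corollary \ref{general} applies. However, $F_0=C$ and $F_w=[-1,w]\cup\{0\}$ for $w\neq0$, so $S(x)=\{-1,0\}$ is not convex.
\end{example}

We also recover the theorem of Cotrina and Z\'u\~niga, without their hypothesis that the superlevel sets of $f(\cdot,y)$ at $0$ are convex.

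\begin{corollary}[cf.\ Theorem 2.2 in \cite{CZ}]
Let $K$ satisfy assumption 1 of Theorem \ref{main-theorem}, and suppose that
\begin{enumerate}
\item $\max_{a\in A}f(x,a)\geq0$ whenever $A\subset C$ is finite and $x\in\co(A)$,
\item $\{(x,y)\in C\times C:~f(x,y)\geq0\}$ is closed.
\end{enumerate}
Then \eqref{QEP} has a solution.
\end{corollary}
\begin{proof}
The bifunction $g(x,y):=-f(y,x)$ is properly quasi-monotone on $C$, and $\{(x,y)\in C\times C:~g(x,y)\leq0\}$ is closed. Corollary \ref{general} solves \eqref{MQEP} for $g$, which is \eqref{QEP} for $f$.
\end{proof}

\begin{remark}
We close with two comments on the tool and the hypotheses.
\begin{enumerate}
\item Take $X$ Hausdorff, $f=0$ and $K$ single-valued and continuous. Theorem \ref{main-theorem} is then the Schauder--Tychonoff theorem. In particular it contains Brouwer's theorem, which is equivalent to the KKM lemma. So the one result we quote is itself a consequence of the theorem being proved. The same special case shows that, without local convexity, the statement would include Schauder's fixed point problem for arbitrary Hausdorff topological vector spaces.
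\item If the sets $F_w$ are closed, proper quasi-monotonicity implies the fip$^*$: apply Theorem \ref{KKM} on $\co(A)$ to the sets $F_w\cap\co(A)$. For normed spaces this implication is in \cite[Proposition 3.1]{CS}. Together with Lemma \ref{john}, it shows that the two properties coincide under assumptions 3 and 4 of Theorem \ref{main-theorem}, in agreement with \cite[Theorem 1]{Lassonde}.
\end{enumerate}
\end{remark}

\end{document}
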